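# ETH-Tight Bounds for Optimizing Distance-Weighted Dendritic Connectivity on Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shi et al. gave a fully polynomial-time approximation scheme (FPTAS) for the trade-off between hydropower and localized dendritic connectivity on a river tree with impassable dams. Their index ignores the distance between connected locations. We determine how far their result extends when a pair at distance $x$ is weighted by $K(x)$, for a fixed polynomial-time computable dispersal kernel $K$. Unless FPT = W[1], an FPTAS exists exactly when $K(x+y)$ has finite rank. For continuous kernels, this means that $K$ is an exponential polynomial. More generally, under the Exponential Time Hypothesis (ETH), one dynamic program is optimal for every kernel, up to constant factors in the exponent and polynomial changes in the input scale. If $N$ is the input length plus $1/\epsilon$, the optimal time under ETH is $2^{\Theta(\log^2N)}$ for the Gaussian kernel and $2^{\Theta(\log^3N)}$ for power-law kernels.

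## 1 INTRODUCTION

Dams produce energy and fragment fish habitat, and planners need the Pareto frontier between the two effects. A standard measure of fragmentation is the Dendritic Connectivity Index of Cote et al. [5]. Its potadromous version, $\mathrm{DCI}_P$, is the probability that no dam separates two random locations. Building on Wu et al. [15], Shi et al. [14] gave an FPTAS for energy versus $\mathrm{DCI}_P$. Their key observation is that a subtree influences the rest of the river through one number: the amount of habitat connected to its outlet.

Shi et al. use $\mathrm{DCI}_P$ for fish that travel tens to hundreds of kilometers. The index, however, values a connection across the whole basin as much as one between neighboring reaches. Ecologists correct for this by discounting pairs with a *dispersal kernel*, such as an exponential, a bell curve, an inverse power or a cutoff [3, 12]. We ask which kernels still allow an FPTAS, and what the others cost.

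The exponential kernel factors along paths, like the passage probabilities in the FPTAS of Wu, Sheldon and Zilberstein [16]. Distance-weighted connectivity on trees has also been studied for the different task of deleting nodes to minimize it [2, 9]. The closest lower bounds concern norm maximization in low dimension [11]. In particular, Das et al. [7], Dewasurendra and Jayawardhana [8], and concurrent work discussed in [7] show that maximizing a positive semidefinite binary quadratic form is W[1]-hard in its rank, with an ETH-tight exponent in [7]. Those reductions are free to design the form. Here the kernel is prescribed, its form may be indefinite and badly conditioned, and all habitat weights must be nonnegative.

**Our Contributions:** For each polynomial-time computable kernel we define a numerical rank $\rho(M)$ at input scale $M$.

1. We give a dynamic programming (DP) algorithm that approximates the frontier in time $M^{O(\rho(M^{O(1)}))}$.
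2. Our main result is that, under ETH, every such kernel requires time $M^{\Omega(\rho(M))}$ at scale $M^{O(1)}$, for infinitely many $M$. This holds even if all dams have the same output.
3. We prove unconditionally that any pruning rule that does not see the habitat weights outside a subtree must keep $M^{\Omega(\rho(M))}$ partial solutions, once $\rho(M)\ge6$.
4. Assuming FPT ≠ W[1], we characterize the kernels that have an FPTAS.

**Preview of Results:** Table 1 lists the consequences for common kernels.

| Kernel $K(x)$ | $\rho(M)$ | Time achieved | Time excluded under ETH |
|---|---|---|---|
| $1$, $e^{-x}$, exponential polynomials | $\Theta(1)$ | $N^{O(1)}$ | – |
| $e^{-x^2}$ | $\Theta(\log M)$ | $2^{O(\log^2N)}$ | $2^{o(\log^2N)}$ |
| $(1+x)^{-\nu}$, $(1+x^2)^{-\nu/2}$ | $\Theta(\log^2M)$ | $2^{O(\log^3N)}$ | $2^{o(\log^3N)}$ |
| $1$ if $x\le1$, else $0$ | $\ge M$ | $2^{O(N)}$ (enumeration) | $2^{N^{o(1)}}$ |

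**Table 1: The cost of approximating the frontier. Here $N$ is the input length plus $1/\epsilon$, and $\nu>0$ is a fixed rational.**

## 2 PROBLEM FORMULATION

We first define the objective and then the quantity that governs its complexity.

### 2.1 Formal Definition of $\mathrm{DCI}_K$

A *kernel* is a function $K:[0,\infty)\to[0,1]$ with $K(0)=1$. We require that, for rational $x$, the value $K(x)$ can be computed to $b$ bits in time polynomial in $b$ and the length of $x$. We do not assume monotonicity or continuity. The kernel is fixed, and a constant is called *absolute* if it does not depend on $K$.

An input consists of a rational $\epsilon\in(0,1)$ and a rooted tree with $n$ nodes. Node $v$ has habitat weight $c_v$, and $L=\sum_vc_v>0$. Edges have lengths, which define distances $d(u,v)$. Some edges are *dam sites*, with energies $h_e$. All these numbers are nonnegative rationals.

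A solution $\pi$ is a set of dam sites. Let $x_{uv}(\pi)$ be $1$ if the path from $u$ to $v$ avoids $\pi$, and $0$ otherwise. We maximize
$$H(\pi)=\sum_{e\in\pi}h_e\qquad\text{and}\qquad D(\pi)=\sum_{u,v}c_uc_v\,K(d(u,v))\,x_{uv}(\pi).$$
The index $\mathrm{DCI}_K=100D/L^2$ equals $\mathrm{DCI}_P$ when $K\equiv1$.

An *$\epsilon$-frontier* is a set of solutions that contains, for every $\pi$, some $\pi'$ with $H(\pi')\ge(1-\epsilon)H(\pi)$ and $D(\pi')\ge(1-\epsilon)D(\pi)$. An FPTAS computes one in time $N^{O(1)}$. All algorithms are deterministic.

### 2.2 Numerical Rank of a Kernel

For a finite set $X$ of nonnegative rationals, let $K_X$ be the symmetric matrix $(K(x+y))_{x,y\in X}$. Let $r(X,\tau)$ be the number of its singular values that exceed $\tau$. We use two standard facts:

- Enlarging $X$ cannot decrease $r(X,\tau)$.
- We have $r(X,\tau)\le s$ exactly when $K_X$ is within $\tau$, in spectral norm, of a matrix of rank at most $s$.

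For an integer $M\ge2$, put
$$X_M=\{a/b:\ a,b\in\mathbb Z,\ 0\le a\le M,\ 1\le b\le M\},\qquad \rho(M)=r(X_M,1/M).$$
Then $|X_M|\le M^2+1$, and $\rho$ is nondecreasing and at least $1$. Its limit is $\sup_X\operatorname{rank}K_X$, which we call the *rank* of $K$.

An input has *scale $M$* if its encoding has at most $M$ bits, $\epsilon\ge1/M$, and all distances $d(u,v)$ lie in $X_M$.

## 3 DP ALGORITHM

We keep the combine-and-prune structure of [14]. In place of the habitat connected to the outlet, we record the influence of a subtree on every outside node. Bounding the size of a net by an approximate rank is an idea also used by Alon et al. [1].

Normalize $L=1$. As in [14], the diagonal terms turn additive error into relative error, since
$$D(\pi)\ge\sum_vc_v^2\ge1/n.\tag{1}$$
Let $\Delta=\epsilon/(4n^2)$, and let $X$ be the set of all distances in the tree. Compute values $\tilde K\in[0,1]$ within $\Delta/8$ of $K$ on $X$. The resulting objective $\tilde D$ satisfies $|D-\tilde D|\le\Delta/8$.

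A *piece* $U$ consists of a node $v$, its outlet, and the full subtrees of some children of $v$. The *signature* of a partial solution $\pi$ on $U$ lists the contribution $\tilde D_U(\pi)$ of the pairs inside $U$, followed by
$$\varphi_w(\pi)=\sum_{u\in U}c_u\,x_{uv}(\pi)\,\tilde K(d(u,w))\qquad(w\notin U).$$
All coordinates lie in $[0,1]$. For any choice $\pi'$ of dams outside $U$,
$$\tilde D(\pi\cup\pi')=\tilde D_U(\pi)+2\sum_{w\notin U}c_w\,x_{vw}(\pi')\,\varphi_w(\pi)+(\text{a term independent of }\pi).\tag{2}$$

We start with single-node pieces, each with a table holding the empty solution. We process an edge after all edges in the subtree of its child endpoint.

**Combination Step:** Merge the two pieces joined by the edge. Form a candidate from each pair of table entries and each permitted decision on the edge.

**Pruning Step:** Scan the candidates by nonincreasing energy. Keep a candidate if its signature is more than $\Delta$ away, in the maximum norm, from every signature already kept.

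**THEOREM 1.** *The final table is an $\epsilon$-frontier. With $r=r(X,\Delta/8)$, the running time is $(1+8/\Delta)^{3(r+1)}$ times a polynomial in the input length. On inputs of scale $M$ it is $O(M^{c\rho(M^c)})$, where $c$ is absolute.*

**PROOF.** Take any solution and follow the merges in order. Whenever its restriction to the new piece is discarded, replace that restriction by an entry that caused the discard. Energy does not decrease, and by (2), $\tilde D$ drops by at most $3\Delta$. We end at an entry of the final table. The total loss in $D$ is at most $3n\Delta+\Delta/4\le\epsilon/n$, which suffices by (1).

To bound the table of a piece $U$, choose a matrix $A$ of rank at most $r$ with $\|K_X-A\|\le\Delta/8$. Given a partial solution, let $\mu(x)$ be the weight in $U$ that is connected to the outlet $v$ and lies at distance $x$ from it. Then $\|\mu\|_2\le\|\mu\|_1\le1$. So $\varphi_w$ is within $\Delta/8$ of $(K_X\mu)(d(v,w))$, and within $\Delta/4$ of $(A\mu)(d(v,w))$.

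Hence every signature is within $\Delta/4$ of a point in one fixed subspace of dimension at most $r+1$. For the kept entries, these points have maximum norm at most $2$ and are more than $\Delta/2$ apart. Comparing volumes of balls in the subspace gives at most $(1+8/\Delta)^{r+1}$ entries. The number of comparisons in a merge is at most twice the cube of this bound.

At scale $M$ we have $\Delta/8\ge M^{-8}$, so $r\le\rho(M^8)$. Each evaluation of $K$ then takes time polylogarithmic in $M$. □

## 4 LOWER BOUNDS

We encode the following *constraint system*. There are $q\ge2$ variables with values in $[M]=\{1,\dots,M\}$, and a nonempty relation $R_{jk}\subseteq[M]^2$ for each pair $j<k$. An assignment $y$ is satisfying if $(y_j,y_k)\in R_{jk}$ for all pairs.

Each variable will be stored in one direction of the quadratic form $K_X$, where now $X=X_M$. In this section, *polynomial* means at most $M^C$ for an absolute $C$. Running times may carry a further constant factor that depends on $K$.

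### 4.1 Extracting Orthogonal Directions

Let $\eta=M^{-C_0}$, where the absolute integer $C_0\ge5$ is fixed in Section 4.3. Compute a symmetric matrix $A$ that is entrywise within $\eta$ of $K_X$, has $O(\log M)$-bit entries in $[0,1]$, and has $A_{00}=1$. Write $\langle f,g\rangle=f^{\mathsf T}Ag$. Let $\mathbf 1$ be the all-ones vector, and put $b_0=\langle\mathbf 1,\mathbf 1\rangle\in[1,|X|^2]$.

**LEMMA 1.** *In polynomial time we can find a sign $\sigma\in\{\pm1\}$ and rational vectors $f_1,\dots,f_{q_M}$, with $\rho(M)/2-1\le q_M\le|X|$, such that*
$$\langle f_j,\mathbf 1\rangle=0,\qquad\langle f_j,f_k\rangle=0\quad(j\ne k),\qquad\langle f_j,f_j\rangle=\sigma b_j,$$
*where $1\le b_j<4$ and $\|f_j\|_2^2\le8M$.*

**PROOF.** For one sign $\sigma$, at least $\rho(M)/2$ eigenvalues of $\sigma K_X$ exceed $1/M$. Since $\|A-K_X\|\le\eta|X|\le1/(2M)$, the rational matrix $\sigma A-I/(2M)$ has at least $\rho(M)/2$ positive eigenvalues.

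For both signs, diagonalize this matrix by congruence, and keep the sign with more positive diagonal entries. By Sylvester's law of inertia, the corresponding basis vectors span a subspace of dimension at least $\rho(M)/2$ on which
$$\sigma\langle f,f\rangle\ge\|f\|_2^2/(2M).$$
Intersect it with $\{f:\langle f,\mathbf 1\rangle=0\}$, losing at most one dimension. Apply Gram–Schmidt for the positive definite form $\sigma\langle\cdot,\cdot\rangle$, and scale by powers of two to obtain $1\le b_j<4$. The displayed inequality gives the norm bound. All steps are exact rational eliminations, which take polynomial time [13]. □

### 4.2 Encoding the Constraints

Suppose $2\le q\le q_M$. An *option* is a vector $z$ together with a price $p$. We make three kinds of lists of options.

- The *variable list* for $j$ has, for each $\beta\in[M]$, the option
$$z=\sigma q\beta f_j,\qquad p=q(q-1)b_j\beta^2.$$
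- The *constraint list* for $j<k$ has, for each $(\alpha,\alpha')\in R_{jk}$, the option
$$z=\alpha f_j+\alpha'f_k,\qquad p=\big(q+\sigma(q-2)\big)\big(b_j\alpha^2+b_k\alpha'^2\big).$$
- Each list above has a partner *padding list*, with the option $z=0$, $p=0$.

There are $G=q(q+1)$ lists. Repeat options so that every list $g$ has entries $(z_{g,i},p_{g,i})$ for $i=0,\dots,J$, where $J=M^2$. A selection of one index $i_g$ per list has score
$$\Phi=\sum_{g\ne g'}\langle z_{g,i_g},z_{g',i_{g'}}\rangle-\sum_gp_{g,i_g},$$
where the first sum is over ordered pairs. Penalizing disagreement quadratically is in the spirit of [7, 11]. The factor $\sigma q$ makes it work for either sign of the form.

**LEMMA 2.** *If each selected constraint option agrees with the selected values of its two variables, then $\Phi=0$. Otherwise $\Phi\le-1$.*

**PROOF.** By orthogonality, $\Phi$ splits into one term per variable. Fix $j$. Let $\beta$ be its selected value, and let $\alpha_1,\dots,\alpha_{q-1}$ be the values that its constraint lists give it. Its contribution to the first sum is
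$$b_j\Big(2q\beta\sum_t\alpha_t+\sigma\sum_{t\ne t'}\alpha_t\alpha_{t'}\Big).$$
Put $S_1=\sum_t(\alpha_t-\beta)^2$ and $S_2=\sum_{t<t'}(\alpha_t-\alpha_{t'})^2$. Then
$$2\beta\sum_t\alpha_t=(q-1)\beta^2+\sum_t\alpha_t^2-S_1,\qquad\sum_{t\ne t'}\alpha_t\alpha_{t'}=(q-2)\sum_t\alpha_t^2-S_2.$$
The prices cancel the pure squares and leave $-b_j(qS_1+\sigma S_2)$. Moreover,
$$0\le S_2=(q-1)S_1-\Big(\sum_t(\alpha_t-\beta)\Big)^2\le(q-1)S_1.$$
So the term of $j$ is zero if $S_1=0$, and is at most $-S_1\le-1$ otherwise. □

### 4.3 Building the River

The *spine* consists of a root $o$ and a path $o,v_{g,1},\dots,v_{g,J}$ for each list $g$. Spine nodes have weight zero. Spine edges have length zero and are dam sites of energy one. There are $2B$ of them, where $B=GJ/2$.

To *attach a profile* $a\in\mathbb Q_{>0}^X$ to a spine node, we add one leaf of weight $a(x)$ for each $x\in X$. The leaf is joined to the node by an edge of length $x$ that is not a dam site.

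The first dam on path $g$ will select an option from list $g$. Two obstacles remain: the vectors $z$ have negative entries, and $D$ contains no prices. We overcome both by adding multiples of $\mathbf 1$.

Choose a polynomial integer $\Theta$, depending only on $M$, with $\Theta\ge3+2\max\|z_{g,i}\|_\infty$. For a large integer $\Lambda$, define
$$\begin{aligned}
a^0_{g,i}&=\Theta\mathbf 1+z_{g,i}-z_{g,i-1}&&(1\le i\le J),\\
u_{g,i}&=p_{g,i}+\langle z_{g,i},z_{g,i}\rangle+\sum_{t>i}\langle a^0_{g,t},a^0_{g,t}\rangle&&(0\le i\le J),\\
\gamma_{g,i}&=-u_{g,i}/(2b_0\Lambda)&&(0\le i\le J).
\end{aligned}$$
Attach to $v_{g,i}$ and to $o$, respectively, the profiles
$$a_{g,i}=a^0_{g,i}+(\gamma_{g,i}-\gamma_{g,i-1})\mathbf 1,\qquad a_o=(\Lambda-\Theta B)\mathbf 1+\sum_g(z_{g,0}+\gamma_{g,0}\mathbf 1).$$

The numbers $G$, $B$, $b_0$, $|u_{g,i}|$ and the entries of $z_{g,i}$ and $a^0_{g,i}$ have polynomial bounds that involve neither $\Lambda$ nor $C_0$. So once $\Lambda$ exceeds a fixed polynomial, all profiles are positive, and
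$$\sum_g\max_i|\gamma_{g,i}|\le1,\qquad\Lambda\ge\Theta B+1.\tag{3}$$

For a solution $\pi$, let $a_C$ be the sum of the profiles in a component $C$ of the spine. Distinct leaves with edge lengths $x$ and $y$ are at distance $x+y$. Therefore $D(\pi)$ is within $\eta L^2$ of
$$\hat D(\pi)=D_0+\sum_C\langle a_C,a_C\rangle.$$
Here the constant $D_0$ corrects the diagonal terms: a leaf of weight $c$ and edge length $x$ contributes $c^2(1-A_{xx})$ to it.

Put $D^*=D_0+b_0\Lambda^2$. Let $i_g$ be the number of nodes $v_{g,i}$ that remain connected to $o$. We say that $\pi$ *selects* these indices.

**LEMMA 3.** *There is a polynomial choice of $\Lambda$, depending only on $M$, for which the following hold.*

*(a) If the system is satisfiable, some $\pi$ has $H(\pi)=B$ and $\hat D(\pi)\ge D^*-1/8$.*

*(b) If $H(\pi)\ge B$ and $\hat D(\pi)>D^*-1/2$, then $\pi$ selects a satisfying assignment from the variable lists.*

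**PROOF.** Let $H(\pi)\ge B$. At most $B$ sites are unbuilt, so $s=B-\sum_gi_g$ lies in $\{0,\dots,B\}$. Put $z=\sum_gz_{g,i_g}$ and $\gamma=\sum_g\gamma_{g,i_g}$. The profiles in the root component telescope to $(\Lambda-\Theta s+\gamma)\mathbf 1+z$. Since $\langle z,\mathbf 1\rangle=0$,
$$\hat D(\pi)=D_0+b_0(\Lambda-\Theta s+\gamma)^2+\langle z,z\rangle+\sum_{C\not\ni o}\langle a_C,a_C\rangle.\tag{4}$$

Suppose $s\ge1$. By (3), $0\le\Lambda-\Theta s+\gamma\le\Lambda-1$. The last two terms of (4) are bounded by a polynomial $P$ independent of $\Lambda$. Hence
$$\hat D(\pi)\le D^*-\Lambda+P.\tag{5}$$

Suppose $s=0$. Then all unbuilt sites lie in the root component, so every other spine node is a component by itself. Substituting $2b_0\Lambda\gamma=-\sum_gu_{g,i_g}$ into (4) gives
$$\hat D(\pi)=D^*+\Phi+b_0\gamma^2+\sum_g\sum_{t>i_g}\big(\langle a_{g,t},a_{g,t}\rangle-\langle a^0_{g,t},a^0_{g,t}\rangle\big).$$
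Each $|\gamma_{g,i}|$ is at most a polynomial divided by $\Lambda$. After enlarging $P$, still independently of $\Lambda$, we get
$$|\hat D(\pi)-D^*-\Phi|\le P/\Lambda.\tag{6}$$

Take $\Lambda\ge8P$. Under the hypothesis of (b), inequality (5) forces $s=0$, and (6) forces $\Phi>-1$. Lemma 2 then gives (b).

For (a), select the options of a satisfying assignment, and select index $J-i_g$ in the padding partner of each list $g$. These indices sum to $B$. Leave the first $i_g$ sites of each path unbuilt, and build all other sites. Then $H=B$, $s=0$ and $\Phi=0$, so (6) applies. □

The total weight $L$ now has a polynomial bound that does not involve $C_0$. Fix $C_0$ so that $\eta L^2\le1/16$ and $\eta B<1$, and set $\epsilon=\eta$.

If the system is satisfiable, Lemma 3(a) shows that every $\epsilon$-frontier contains a solution with $H>B-1$, hence $H\ge B$, and
$$\hat D\ge D^*-\tfrac18-2\eta L^2-\epsilon L^2>D^*-\tfrac12.$$
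Thus **the system is satisfiable exactly when some member of the frontier passes the test in Lemma 3(b).**

All distances lie in $X_{2M^2}$, and all numbers have polynomial length. So, for an absolute integer $c_1$, the input has scale $M^{c_1}$. Constructing it, or testing one solution, takes time $O(M^{c_1})$.

### 4.4 Running Time and Table Size

ETH implies that, for some $\delta_0\in(0,1)$, 3-colorability of $m$-vertex graphs cannot be decided in time $O(2^{\delta_0m})$ [10].

**THEOREM 2.** *Assume ETH. There are absolute constants $c,\delta>0$ with the following property. For every kernel, every algorithm that computes $\epsilon$-frontiers takes more than $M^{\delta\rho(M)}$ steps on some input of scale $M^c$, for infinitely many $M$. This holds even when all dam sites have energy one.*

**PROOF.** Put $c=2c_1$, $q_0=\lceil8c_1/\delta_0\rceil$ and $\delta=1/(4q_0+4)$. Suppose that, for all large $M$, an algorithm takes at most $M^{\delta\rho(M)}$ steps at scale $M^c$.

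If $K$ has rank less than $2q_0+2$, the algorithm takes at most $\sqrt M$ steps. This is impossible: on a star with $M$ unit sites and $\epsilon=1/2$, it must list at least $M/2$ dams. So we may assume that $q_M\ge q_0$ for all large $M$.

Given a graph with $m$ vertices, find the least $t\ge1$ with $t\,q_{3^t}\ge m$, and put $M=3^t$. As $m$ grows, so does $t$. For large $m$, minimality gives $(t-1)q_{M/3}<m$, with $q_{M/3}\ge q_0$. Since $\rho(M/3)\le2q_{M/3}+2\le4q_{M/3}$, we obtain
$$t<m/q_0+1,\qquad(t-1)\rho(M/3)\le4m.$$

Split the vertices into $q_M$ blocks of at most $t$ vertices, some possibly empty. Let the values in $[M]$ represent the colorings of a block, with repetitions if needed. Let $R_{jk}$ consist of the pairs that properly color the union of blocks $j$ and $k$. If a relation is empty, reject. Otherwise, the system is satisfiable exactly when the graph is 3-colorable.

The resulting river has scale $M^{c_1}\le(M/3)^c$. The algorithm therefore finishes within $(M/3)^{\delta\rho(M/3)}\le3^{4\delta m}$ steps. Including the search for $t$, the construction and the tests, the total time is
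$$m^{O(1)}\,3^{(c_1/q_0+4\delta)m}\le m^{O(1)}\,3^{\delta_0m/4}=O(2^{\delta_0m}).$$
This contradicts ETH. □

The same rivers limit pruning without any complexity assumption.

**THEOREM 3.** *For every kernel and every $M$ with $\rho(M)\ge6$, there is a family of inputs of scale $M^{c_1}$ that differ only in the habitat weights outside one piece $U$ and have the following property. Any single table of partial solutions on $U$ that can be extended to an $\epsilon$-frontier for each input has at least $M^{\rho(M)/2-1}$ entries.*

**PROOF.** Take $q=q_M$. For each $y\in[M]^q$, build the river with $R_{jk}=\{(y_j,y_k)\}$. Let $U$ consist of $o$, the paths of the variable lists, and the leaves attached to those paths away from $o$. Neither the weights in $U$ nor the tree, lengths, energies or $\epsilon$ depend on $y$. By Section 4.3, every $\epsilon$-frontier for $y$ contains a solution whose restriction to $U$ selects $y$. These $M^q$ restrictions are distinct. □

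## 5 RESULTS FOR SPECIFIC KERNELS

### 5.1 Kernels with an FPTAS

An *exponential polynomial* is a finite sum $\sum_jP_j(x)e^{\lambda_jx}$, with complex polynomials $P_j$ and complex numbers $\lambda_j$. Its connection with finite rank is the classical Levi-Civita functional equation. We include the short argument.

**THEOREM 4.** *Every kernel of finite rank has an FPTAS. No kernel of infinite rank has one unless FPT = W[1]. In particular, if FPT ≠ W[1], a continuous kernel has an FPTAS exactly when it is an exponential polynomial.*

**PROOF.** The first claim follows from Theorem 1, because $r$ is at most the rank of $K$.

For the second, we reduce from Clique, which is W[1]-hard in the clique size $q$ [6]. Take a graph with $m$ vertices and at least one edge, and let $q\ge2$. Find the least $M\ge m$ with $q_M\ge q$. Since the rank is infinite, some $M_0$ has $\rho(M_0)\ge2q+2$, and then $M\le\max(m,M_0)$. Such an $M_0$ is computable from $q$, by approximating singular values for growing $M_0$ and growing precision.

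Let each $R_{jk}$ be the set of ordered pairs of adjacent vertices. An FPTAS decides this system in time $\max(m,M_0)^{O(1)}$, which puts Clique in FPT.

For the last claim, an exponential polynomial has finite rank because $K(x+y)$ expands into finitely many products. Conversely, let $K$ be continuous and of finite rank. Its rational translates $K(\cdot+y)$ span a finite-dimensional space $W$, since linear relations on the rationals extend by continuity. The space $W$ is closed under pointwise limits, so it contains every translate with real $y\ge0$.

The shifts thus form a semigroup on $W$. It is continuous, because finitely many point evaluations serve as coordinates on $W$. Hence it has the form $e^{yQ}$ for a linear map $Q$, and $K(y)=(e^{yQ}K)(0)$ is an exponential polynomial. □

### 5.2 Gaussian, Power-Law and Cutoff Kernels

It remains to estimate $\rho$. The upper estimates use standard separable expansions; see [4] for related singular value bounds. The algorithmic bounds below allow arbitrary rational edge lengths.

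**THEOREM 5.** *Let $N$ be the input length plus $1/\epsilon$.*

*(a) For $K(x)=e^{-x^2}$, we have $\rho(M)=\Theta(\log M)$. An $\epsilon$-frontier can be computed in time $2^{O(\log^2N)}$ and, under ETH, not in time $2^{o(\log^2N)}$.*

*(b) For $K(x)=(1+x)^{-\nu}$ or $(1+x^2)^{-\nu/2}$, with fixed rational $\nu>0$, we have $\rho(M)=\Theta(\log^2M)$. An $\epsilon$-frontier can be computed in time $2^{O(\log^3N)}$ and, under ETH, not in time $2^{o(\log^3N)}$.*

*(c) For the indicator of $[0,1]$, we have $\rho(M)\ge M$ when $M\ge3$. There is no FPTAS unless P = NP, and no $2^{N^{o(1)}}$-time algorithm under ETH.*

**PROOF.** Suppose that $K(x+y)$ is uniformly within $\xi$ of a sum of $s(\xi)$ products $f(x)g(y)$. Then $r(X,\tau)\le s(\tau/|X|)$ for every $X$. This bounds both $\rho$ and the exponent in Theorem 1, where $|X|\le n^2$. In the other direction, an input of scale $M^c$ has $N\le2M^c$, so Theorem 2 turns lower estimates of $\rho$ into the ETH claims.

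*(a), upper estimate.* Put $R^2=\ln(1/\xi)$. If $x>R$ or $y>R$, approximate by zero. Otherwise write $K(x+y)=e^{-x^2}e^{-y^2}e^{-2xy}$, and keep $s$ Taylor terms of the last factor. The error is at most $(2R^2)^s/s!\le(2eR^2/s)^s$, which is at most $\xi$ for $s\ge2e^2R^2$. Thus $s(\xi)=O(\log(1/\xi))$.

*(a), lower estimate.* For an integer $t\ge1$, let $m=t^2$ and $X=\{j/t:0\le j<m\}$. The entries of $K_X$ are $e^{-j^2/m}\,\zeta_j^{\,k}\,e^{-k^2/m}$, where $\zeta_j=e^{-2j/m}$. We have $|\zeta_j-\zeta_k|\ge2e^{-2}|j-k|/m$. The Vandermonde formula and the bound $k!/m^k\ge e^{-m}$ give
$$|\det K_X|\ge e^{-m^2}(2e^{-2})^{m(m-1)/2}\prod_{k<m}\frac{k!}{m^k}\ge e^{-3m^2}.$$
All singular values are at most $m$. If at least half were at most $e^{-8m}$, then $|\det K_X|\le e^{-4m^2}m^m<e^{-3m^2}$, a contradiction. Hence $\rho(M)\ge m/2$ whenever $M\ge e^{8m}$.

*(b), upper estimate.* Both kernels are $\nu$-Lipschitz and satisfy $K(x)\le x^{-\nu}$. Approximate $K(x+y)$ by $K(y)$ when $x<\xi/\nu$, and by zero when $x>\xi^{-1/\nu}$. Cover the remaining values of $x$ by $O(\log(1/\xi))$ disjoint intervals $[a,2a)$.

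On such an interval, expand in $x$ about $x_0=3a/2$. Both kernels are analytic and bounded by $1$ in the sector $|\arg z|\le\pi/4$. For every $y\ge0$, this sector contains the disc of radius $x_0/\sqrt2$ about $x_0+y$. Since $|x-x_0|\le x_0/3$, Cauchy's estimate bounds the $j$th Taylor term by $(\sqrt2/3)^j\le2^{-j}$. Each term is a product of a function of $x$ and a function of $y$. Thus $s(\xi)=O(\log^2(1/\xi))$.

*(b), lower estimate.* For a large integer $t$ and $0\le j<t^2$, put $w_j=e^{20t+j/t}$ and $x_j=\lfloor w_j\rfloor$. Both kernels equal $x^{-\nu}(1+O(1/x))$ for large $x$. Therefore
$$(w_jw_k)^{\nu/2}K(x_j+x_k)=\psi\Big(\frac{j-k}{t}\Big)+O(e^{-20t}),\qquad\psi(s)=\big(2\cosh(s/2)\big)^{-\nu}.\tag{7}$$
Euler's beta integral gives the Fourier transform $\hat\psi(\omega)=|\Gamma(\nu/2+\mathrm i\omega)|^2/\Gamma(\nu)$. It is continuous and positive, and by Stirling's formula it has order $|\omega|^{\nu-1}e^{-\pi|\omega|}$ at infinity. So $\hat\psi(\omega)\ge\kappa e^{-4|\omega|}$ for some $\kappa>0$. For every real vector $f$,
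$$\sum_{j,k}f_jf_k\,\psi\Big(\frac{j-k}{t}\Big)=\frac1{2\pi}\int\hat\psi(\omega)\Big|\sum_jf_je^{\mathrm ij\omega/t}\Big|^2d\omega\ \ge\ \kappa\,t\,e^{-4\pi t}\|f\|_2^2.$$
The last step restricts the integral to $|\omega|\le\pi t$ and applies Parseval's identity.

The error matrix in (7) has norm $O(t^2e^{-20t})$. For large $t$, the matrix on the left of (7) therefore has all eigenvalues at least $e^{-13t}$. Since $w_j\le e^{21t}$, the matrix $(K(x_j+x_k))$ has all eigenvalues at least $e^{-(13+21\nu)t}$. Hence $\rho(M)\ge t^2$ whenever $M\ge e^{21(1+\nu)t}$.

*(c).* Take $X=\{j/M:0\le j\le M\}$. After reversing its columns, $K_X$ is a triangular all-ones matrix. Its inverse is bidiagonal with entries $\pm1$, and so has norm at most $2$. All $M+1$ singular values of $K_X$ are thus at least $1/2$. The Clique reduction of Theorem 4 now works with $M=2m+2$ for every $q\le m$, so it runs in polynomial time. □

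## 6 CONCLUSION

The FPTAS of Shi et al. rests on the fact that the constant kernel has rank one. Unless FPT = W[1], it extends to the kernels of finite rank and to no others. Under ETH, the numerical rank determines the cost for every kernel, up to constant factors in the exponent and polynomial changes in scale. For modelers, this gives a computational reason to fit movement data with a few exponentials.

These are worst-case results. The hard rivers use point habitats, coincident dam sites and an inverse-polynomial $\epsilon$, so they do not exclude polynomial time for a fixed $\epsilon$. We have also not determined the best constants in the exponents.
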